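# Fixed Rank Matrix Approximation with Nearly Singular Weights

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the best rank $\rho$ approximations of a fixed matrix of rank $r$ when positive diagonal row-weights and column-weights vary freely. The approximations form a bounded set if and only if any $\rho$ independent rows and any $\rho$ independent columns meet in a non-singular submatrix. Each approximation is then an affine combination of skeleton approximations, with coefficients whose absolute values sum to at most $\sqrt r$. If the condition holds for all $\rho$, the weighted principal components have the same closed convex hull as the rank one updates of Gaussian elimination. For two matrices whose minors have the same signs, the extreme ratios of their singular values, over all diagonal weights, are the extreme ratios of their pivots.

**Keywords**

matrix approximation, singular value, diagonal weights, skeleton, pivot, relative perturbation

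## 1: Introduction

Let $X$ be a real $n\times m$ matrix of rank $r$, and let $1\le\rho\le r$. We look for a matrix $Y$ with $\operatorname{rank}(Y)\le\rho$ that minimizes

$$\sigma(Y)=\|A(X-Y)B'\|,\tag{1}$$

where the norm is orthogonally invariant. The unweighted problem was solved by Eckart and Young (1936) for least squares, and by Mirsky (1960) for all such norms. Rao (1980) treats positive definite weights $A$ and $B$, and De Leeuw (1984) treats singular ones. The formula for the solution contains inverses of the weights. We therefore ask what happens between these last two cases. Does the solution stay bounded while the weights become singular, and where can it go?

If only the rows are weighted, the solution is $X$ multiplied by an orthogonal projector, so it is bounded. With weights on both sides this fails. Take

$$X=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad A=B=\begin{pmatrix}\varepsilon&0\\0&1\end{pmatrix}.$$

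The least squares solution of rank one is unique, and its upper left element is asymptotic to $1/(2\varepsilon)$ as $\varepsilon\to0$.

For linear regression the question has a classical answer. Solutions are bounded uniformly over all positive diagonal weights (Dikin, 1974; Stewart, 1989; Todd, 1990; O'Leary, 1990). They lie in the convex hull of the solutions of the square subsystems (Ben-Tal and Teboulle, 1990). Forsgren (1996) and Wei (1997) consider wider classes of weights. These theorems concern projection on a fixed subspace, whereas in (1) the subspace moves with the weights. For matrix approximation, Dutta and Li (2017) study one particular limit, in which a block of columns gets infinite weight and the problem of Golub, Hoffman and Stewart (1987) appears. We know of no bound that is uniform in both row-weights and column-weights.

Two other lines of work are close to ours. Goreinov, Tyrtyshnikov and Zamarashkin (1997), and Zamarashkin and Osinsky (2018), show that some approximation built from $\rho$ rows and $\rho$ columns is nearly optimal. We go in the opposite direction, and recover the optimal approximation from such skeletons. The relative sensitivity of singular values has been bounded for bidiagonal matrices (Demmel and Kahan, 1990), acyclic matrices (Demmel and Gragg, 1993) and totally non-negative matrices (Koev, 2005). Demmel et al. (1999) connect it with the sensitivity of minors for general matrices, including matrices scaled on both sides. Their bounds involve the condition numbers of triangular factors. Demmel et al. (2008) give a review. We obtain an exact result in which no such factors occur.

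We need some definitions. Unless stated otherwise, $A$ and $B$ are diagonal with positive diagonal elements $a_i$ and $b_j$. Let

$$M=AXB=\sum_{s=1}^r\omega_su_sv_s',\qquad \omega_1\ge\dots\ge\omega_r>0,$$

be a singular value decomposition. We call

$$Z_s=\omega_sA^{-1}u_sv_s'B^{-1}\qquad\text{and}\qquad \hat Y=Z_1+\dots+Z_\rho\tag{2}$$

a *component* and a *solution*. The solutions are exactly the least squares minimizers of (1), and by Mirsky's theorem they minimize (1) in every orthogonally invariant norm. The sets of all solutions and all components, over all weights and all singular value decompositions, are $\mathcal Y_\rho$ and $\mathcal Z$.

For a set $I$ of rows and an equally large set $J$ of columns put $d(I,J)=\det X_{IJ}$. The empty minor is one. If $d(I,J)\ne0$, the *skeleton* on $(I,J)$ is

$$Y_{IJ}=X_{\cdot J}X_{IJ}^{-1}X_{I\cdot}.$$

Its order is $|I|$, and the skeleton of order zero is the null matrix. Each row of the residual $R=X-Y_{IJ}$ is the corresponding row of $X$, minus the combination of the rows $I$ that makes it vanish on $J$. The columns of $R$ have a similar description.

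We write $I+i$ and $I-i$ for adding and removing an index. A *step* is a quadruple $(I,J,i,j)$ with $i\notin I$, $j\notin J$, $d(I,J)\neq0$ and $d(I+i,J+j)\ne0$. Its *pivot* and its *update* are

$$\pi=\left|\frac{d(I+i,J+j)}{d(I,J)}\right|=|R_{ij}|,\qquad T=Y_{I+i,J+j}-Y_{IJ}=\frac{R_{\cdot j}R_{i\cdot}}{R_{ij}}.\tag{3}$$

These are the absolute pivots and the rank one matrices that can occur in Gaussian elimination on $X$, in any order.

Finally, $X$ is *$\rho$-regular* if $d(I,J)\ne0$ whenever $I$ consists of $\rho$ independent rows and $J$ of $\rho$ independent columns. For example, $X$ is 1-regular if each zero element lies in a zero row or a zero column. A matrix without vanishing minors is $\rho$-regular for all $\rho$.

In section 2 we show that $\mathcal Y_\rho$ is bounded exactly when $X$ is $\rho$-regular, and we determine its size within a factor $\sqrt r$. Section 3 is about convex hulls. In section 4 we find the exact worst case sensitivity of the singular values, and hence of the minimum loss, to changes in $X$ that preserve the signs of its minors.

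## 2: Main boundedness result

Write $C_\rho(M)$ for the compound matrix, which contains the minors of order $\rho$ of $M$. Its elements are $a_Ib_J\,d(I,J)$, where $a_I$ and $b_J$ are products of weights. Its largest singular value is $\delta=\omega_1\cdots\omega_\rho$. Let $U$ and $V$ contain the first $\rho$ singular vectors of $M$, and put $p_I=\det U_{I\cdot}$ and $q_J=\det V_{J\cdot}$. By the Cauchy–Binet formula $p$ and $q$ are unit vectors with $p'C_\rho(M)q=\delta$. Thus they are a leading singular pair of the compound.

Assume first that $X$ is $\rho$-regular. We begin by adapting the determinantal argument that is used in regression. For an $n\times m$ matrix $E$ put $e_s=u_s'Ev_s/\omega_s$, and let $\Delta_{IJ}$ be the derivative of $\det(M+tE)_{IJ}$ at $t=0$. Differentiating the Cauchy–Binet expansion of $\det U'(M+tE)V$ gives

$$e_1+\dots+e_\rho=\delta^{-1}\sum_{I,J}p_I\Delta_{IJ}q_J.\tag{4}$$

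Let $f(Y)=\operatorname{tr}FY+c$ be any affine function, and choose $E=AXFXB+(c/\rho)M$. Then $e_s=\operatorname{tr}FZ_s+c/\rho$, and

$$e_1+\dots+e_\rho=f(\hat Y),\qquad
\Delta_{IJ}=\begin{cases}f(Y_{IJ})\det M_{IJ}&\text{if }d(I,J)\ne0,\\0&\text{if }d(I,J)=0.\end{cases}\tag{5}$$

The first case is the usual formula for the derivative of a determinant. In the second case regularity says that the rows $I$ or the columns $J$ of $X$ are dependent. The same rows or columns of $M+tE$ are then dependent for all $t$.

Since $f$ is arbitrary, (4) and (5) give

$$\hat Y=\sum w^0_{IJ}Y_{IJ},\qquad w^0_{IJ}=\delta^{-1}p_Iq_J\det M_{IJ},\qquad \sum w^0_{IJ}=1,\tag{6}$$

with sums over the skeletons of order $\rho$. The coefficients are unchanged if the compound is multiplied by a positive number. If such multiples converge to a non-zero matrix whose largest singular value is simple, then the coefficients converge to the ones computed from that limit.

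From (6) we only get $\sum|w^0_{IJ}|\le\binom r\rho^{1/2}$, which can be exponential in $r$. The next inequality leads to better coefficients.

<u>Lemma 1</u>: Let $z_1\ge\dots\ge z_r>0$, and let $e_1,\dots,e_r$ be real. For $S\subseteq\{1,\dots,r\}$ put $z_S=\prod_{s\in S}z_s$ and $e(S)=\sum_{s\in S}e_s$. With $S_0=\{1,\dots,\rho\}$,

$$e(S_0)^2\sum_{|S|=\rho}z_S\le r\sum_{|S|=\rho}z_S\,e(S)^2.\tag{7}$$

Proof: Consider first the $k$-subsets of a set of $N\ge1$ points, with the uniform distribution. The affine functions of the indicator vector form a space of dimension at most $N$, because the indicators have constant sum. The sum of squares of an orthonormal basis of this space does not depend on the basis. It is therefore invariant under permutations of the points, hence constant, and hence equal to the dimension. By the Cauchy–Schwarz inequality, the square of such a function at any one subset is at most $N$ times its mean square.

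Now scale the $z_s$ so that $z_\rho=1$. Let $Q$ be a random set containing each $s$ independently with probability $\min(z_s,1/z_s)$. With $\triangle$ for the symmetric difference, we have

$$z_S=z_{S_0}\Pr(S\triangle S_0\subseteq Q).$$

For fixed $Q$, the $\rho$-sets with $S\triangle S_0\subseteq Q$ are the unions of $S_0\setminus Q$ with an arbitrary subset of $Q$ of size $|S_0\cap Q|$. The first paragraph, with $N=|Q|\le r$, gives

$$\sum_{|S|=\rho,\ S\triangle S_0\subseteq Q}\{r\,e(S)^2-e(S_0)^2\}\ge0.$$

This also holds if $Q$ is empty. Taking expectations proves (7). □

The sum $\sum\Delta_{IJ}^2$ is the squared Euclidean norm of the derivative of $C_\rho(M+tE)$. Compounds of orthogonal matrices are orthogonal, so we may compute this norm in bases of singular vectors of $M$. In these bases the diagonal element with index $S\subseteq\{1,\dots,r\}$ is $e(S)\prod_{s\in S}\omega_s$. With $z_s=\omega_s^2$ we find

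$$\sum\Delta_{IJ}^2\ge\sum z_S\,e(S)^2,\qquad \sum(\det M_{IJ})^2=\sum z_S.$$

Let $\mu_{IJ}$ be probabilities proportional to $(\det M_{IJ})^2$, as in Zamarashkin and Osinsky (2018). By (5) and (7), every affine $f$ satisfies

$$f(\hat Y)^2\le r\sum\mu_{IJ}f(Y_{IJ})^2.\tag{8}$$

Thus the map that takes the array $f(Y_{IJ})$ to the number $f(\hat Y)$ is a well defined linear functional on a subspace of $L^2(\mu)$, with norm at most $\sqrt r$. Represent it by an array $h$ with $\sum\mu_{IJ}h_{IJ}^2\le r$, and put $w_{IJ}=\mu_{IJ}h_{IJ}$. Then $f(\hat Y)=\sum w_{IJ}f(Y_{IJ})$ for all affine $f$, and the Cauchy–Schwarz inequality bounds $\sum|w_{IJ}|$. We obtain

$$\hat Y=\sum w_{IJ}Y_{IJ},\qquad\sum w_{IJ}=1,\qquad\sum|w_{IJ}|\le\sqrt r.\tag{9}$$

Now assume that $X$ is not $\rho$-regular. We construct an unbounded sequence of solutions. Any two independent $\rho$-sets of rows are joined by a chain of independent sets in which one row is exchanged at a time, and the same holds for columns. An exchange alters the rank of $X_{IJ}$ by at most one, and some pair has rank $\rho$. So there are independent $\rho$-sets $I$ and $J$ for which $X_{IJ}$ has rank $\rho-1$.

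Choose $I_0=I-k$ and $J_0=J-l$ with $d(I_0,J_0)\ne0$, and let $R=X-Y_{I_0J_0}$. Then $R_{kl}=0$. By independence neither row $k$ nor column $l$ of $R$ vanishes, say $R_{kj}\ne0$ and $R_{il}\ne0$. With $I^*=I_0+i$ and $J^*=J_0+j$ we have

$$d(I,J)=0,\qquad d(I,J^*)\ne0,\qquad d(I^*,J)\ne0.$$

For $\frac12\le\tau\le2$ give weight one to $I_0$ and $J_0$, put

$$a_k=b_l=\varepsilon,\qquad a_i=\frac{\tau\varepsilon^2}{|d(I^*,J)|},\qquad b_j=\frac{\varepsilon^2}{|d(I,J^*)|},$$

and give weight $\varepsilon^3$ to all other rows and columns. The product of the weights is $O(\varepsilon^3)$ for every $\rho$-set other than $I,I^*,J,J^*$. Hence $\varepsilon^{-3}C_\rho(M)$ converges as $\varepsilon\to0$, uniformly in $\tau$, to a matrix $K_\tau$ with two non-zero elements. They are $\pm1$ at $(I,J^*)$ and $\pm\tau$ at $(I^*,J)$.

Consider $\psi=p_I^2-p_{I^*}^2$. It is a continuous function of the projector $UU'$, since $p_I^2=\det(UU')_{II}$. Fix a small $\varepsilon$. Every choice of $U$ gives $\psi>0$ at $\tau=\frac12$ and $\psi<0$ at $\tau=2$. The set of $\tau$ for which some choice gives $\psi\ge0$ is closed, and so is the set for which some choice gives $\psi\le0$. These sets cover the interval, so they have a common point. For a given $M$ the possible projectors form a connected set, because the only freedom is the choice of a subspace of fixed dimension in the singular subspace of $\omega_\rho$. Thus some $\tau$ and some $U$ give $\psi=0$.

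Make this choice along a sequence $\varepsilon\to0$ for which $\tau$, $p$ and $q$ converge. The limits of $p$ and $q$ are a leading singular pair of the limiting $K_\tau$, with $p_I^2=p_{I^*}^2$. This forces $\tau\to1$, $p_{I^*}^2\to\frac12$ and $q_{J^*}^2\to\frac12$. By (2),

$$\det\hat Y_{I^*J^*}=\frac{\delta\,p_{I^*}q_{J^*}}{a_{I^*}b_{J^*}}.\tag{10}$$

The numerator has exact order $\varepsilon^3$ and the denominator has exact order $\varepsilon^4$, so these solutions are unbounded. We have arrived at our main result.

<u>Theorem 1</u>: The following statements are equivalent.

a: $\mathcal Y_\rho$ is bounded.

b: $X$ is $\rho$-regular.

c: Every $\hat Y\in\mathcal Y_\rho$ has a representation (9) by skeletons of order $\rho$.

Proof: The derivation of (9) shows that (b) implies (c). There are finitely many skeletons, so (c) implies (a). The construction ending in (10) shows that (a) implies (b). □

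All solutions are counted in (a). For some matrices, such as the identity, the large ones occur only when $\omega_\rho=\omega_{\rho+1}$. The theorem also explains why we take diagonal weights. By non-singular transformations of rows and columns any $X$ can be made into an identity matrix bordered by zeros, and this is not $\rho$-regular if $\rho<r$. With arbitrary non-singular weights the solutions are therefore always unbounded for $\rho<r$.

The skeletons are themselves limits of solutions.

<u>Lemma 2</u>: Let $(I,J,i,j)$ be a step with $|I|=k$ and pivot $\pi$. Give weight one to $I$ and $J$, weight $\varepsilon$ to row $i$ and column $j$, and weight $\varepsilon^2$ to the rest. Then $\varepsilon^{-2}\omega_{k+1}\to\pi$ as $\varepsilon\to0$. If $X$ is $(k+1)$-regular, the solutions of rank $k+1$ tend to $Y_{I+i,J+j}$. If $k\geq1$ and $X$ is $k$-regular, those of rank $k$ tend to $Y_{IJ}$.

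Proof: Both $C_k(M)$ and $\varepsilon^{-2}C_{k+1}(M)$ converge to matrices with a single non-zero element, which is $d(I,J)$ and $d(I+i,J+j)$ respectively. The quotient of their largest singular values is $\varepsilon^{-2}\omega_{k+1}$. The statements on solutions follow from (6). □

For $\rho$-regular $X$, and for any norm at all, we conclude that

$$\max\|Y_{IJ}\|\le\sup_{\hat Y\in\mathcal Y_\rho}\|\hat Y\|\le\sqrt r\,\max\|Y_{IJ}\|,\tag{11}$$

with maxima over the skeletons of order $\rho$. In particular, suppose positive weights converge to singular diagonal weights. Then the solutions have limit points, and these again have the form (9). By continuity of (1), each limit point solves the singular problem of De Leeuw (1984) in every orthogonally invariant norm.

We next show that the factor $\sqrt r$ is needed.

<u>Theorem 2</u>: Suppose $N=r-\rho+1$ is a power of four. The bound $\sqrt r$ in (9) cannot be replaced, for all $\rho$-regular matrices of rank $r$, by a number less than $\sqrt N$. In particular it is best possible if $\rho=1$ and $r$ is a power of four.

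Proof: Take the matrix of order four with $-1$ on the diagonal and $+1$ elsewhere, and let $H$ be its Kronecker power of order $N$. It is symmetric, all its singular values are $\sqrt N$, and $H\mathbf 1=\sqrt N\,\mathbf 1$. For $0<\gamma<\frac12$ the matrix $G=H+\gamma\mathbf 1\mathbf 1'$ has the simple largest singular value $\sqrt N+\gamma N$, with constant singular vectors. Put $k=\rho-1$ and $I_0=\{1,\dots,k\}$, and index the elements $g_{ij}$ of $G$ by $k<i,j\le r$.

Take an $r\times k$ matrix without vanishing minors of order $k$. Multiply its $i$th row by $\eta^i$, call the result $P$, and let $L=PP'$. If $k=0$, let $L=0$. For $\xi>0$ define

$$X_t=L+\xi\begin{pmatrix}0&0\\0&G+t\mathbf 1\mathbf 1'\end{pmatrix},\qquad X=X_0.$$

The Schur complement of the leading block of order $k$ in $X_t$ is $\xi(G+t\mathbf 1\mathbf 1')$, so $X$ is non-singular. Let $f(Y)=\operatorname{tr}X^{-1}(X_1-X_0)X^{-1}Y$. Then $f(Y_{IJ})$ is the logarithmic derivative of $\det(X_t)_{IJ}$ at $t=0$. Because $L$ has rank $\rho-1$, minors of order $\rho$ satisfy

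$$\det(X_t)_{IJ}=\xi\sum_{i\in I,\ j\in J,\ i,j>k}\pm(g_{ij}+t)\det L_{I-i,J-j}+O(\xi^2),$$

where the remainder is a polynomial in $\xi$ and $t$. As $\eta\to0$ the term with $i=\max I$ and $j=\max J$ dominates the sum. So if first $\eta$ and then $\xi$ is small enough, no minor of order $\rho$ of $X$ vanishes, and $|f(Y_{IJ})|\le1/(1-2\gamma)$ for all skeletons of order $\rho$.

Now give weight one to the first $k$ rows and columns, and weight $\varepsilon$ to the others. The limit of $\varepsilon^{-2}C_\rho(M)$ is a positive multiple of $G$ on the pairs $(I_0+i,I_0+j)$, and zero elsewhere. On these pairs $f(Y_{IJ})=1/g_{ij}$, and the coefficients (6) tend to $g_{ij}/\{N(\sqrt N+\gamma N)\}$. Thus $f(\hat Y)\to N/(\sqrt N+\gamma N)$. Every representation $\hat Y=\sum w_{IJ}Y_{IJ}$ has $\sum|w_{IJ}|\ge(1-2\gamma)f(\hat Y)$, and this can be made arbitrarily close to $\sqrt N$. □

## 3: Convex combinations

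In regression the coefficients can always be taken non-negative. Here the signs of the minors matter.

<u>Theorem 3</u>: If the matrix of signs of the elements of $C_\rho(X)$ has rank one, then the closed convex hull of $\mathcal Y_\rho$ is the convex hull of the skeletons of order $\rho$. Conversely, if $X$ is square and non-singular and $\mathcal Y_\rho$ lies in the convex hull of these skeletons, then the matrix of signs has rank one.

Proof: A set of $\rho$ rows or columns is independent exactly when the corresponding row or column of the compound is non-zero. So a matrix of signs of rank one makes $X$ $\rho$-regular. After changes of sign in its rows and columns, $C_\rho(M)$ is a positive block bordered by zeros. By Perron's theorem the coefficients (6) are positive. Lemma 2 gives the other inclusion.

For the converse, theorem 1 shows that no minor of order $\rho$ vanishes. Suppose the matrix of signs has rank larger than one. Then there are sets $I=I_0+k$, $I^*=I_0+i$, $J=J_0+l$, $J^*=J_0+j$ for which the product of the four minors is negative. For otherwise single exchanges would show that all rows of the matrix of signs agree up to sign. Sylvester's identity

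$$d(I,J)d(I^*,J^*)-d(I,J^*)d(I^*,J)=\pm d(I_0,J_0)\,d(I+i,J+j)$$

now shows that $d(I_0,J_0)\ne0$.

Give weight one to $I_0$ and $J_0$, put $a_k=b_l=\varepsilon$ and $a_i=b_j=\eta\varepsilon$, and give weight $\varepsilon^2$ to the rest. The limit of $\varepsilon^{-2}C_\rho(M)$ has the single non-zero block

$$K=\begin{pmatrix}d(I,J)&\eta\,d(I,J^*)\\ \eta\,d(I^*,J)&\eta^2d(I^*,J^*)\end{pmatrix}.$$

For small $\eta>0$ neither $KK'$ nor $K'K$ is diagonal. Hence the largest singular value of $K$ is simple, and its singular vectors have no zero elements. By (6) the solutions tend to an affine combination $Y^*$ of four skeletons. The product of the four coefficients is negative, so one of them is negative.

By hypothesis $Y^*$ is also a convex combination of skeletons. For a skeleton $Y$, the diagonals of $YX^{-1}$ and $X^{-1}Y$ are the indicator vectors of its row set and its column set. The diagonal of $Y^*X^{-1}$ is one on $I_0$ and zero outside $I+i$, and similarly for columns. Thus the convex combination can use only the same four skeletons.

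These four are linearly independent. Indeed $X^{-1}Y_{IJ}X^{-1}$ is $X_{IJ}^{-1}$ bordered by zeros. Its element $(l,k)$ is $\pm d(I_0,J_0)/d(I,J)\ne0$, while the other three skeletons give zero in this position. The same argument applies to each of the four. The two representations of $Y^*$ must therefore coincide, which is a contradiction. □

For single components no condition on signs is needed. We shall replace the weights by sign conditions on vectors, which is also the idea of Stewart (1989) and O'Leary (1990).

A non-zero vector in a subspace of $\mathbb R^N$ is *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors that *conform* to it, in the sense that each non-zero coordinate of a summand has the same sign as that coordinate of the sum (Rockafellar, 1969). We use this for the subspace of all pairs $(y,X'y)$.

<u>Lemma 3</u>: Let $(y,X'y)$ be elementary. Let $I$ be the support of $y$, and $K$ that of $X'y$. There are a set $J$ of $|I|-1$ columns, disjoint from $K$, and a number $c\ne0$ such that

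$$y_i=\pm c\,d(I-i,J)\quad(i\in I),\qquad (X'y)_j=\pm c\,d(I,J+j)\quad(j\notin J).\tag{12}$$

The signs are those of a cofactor expansion and depend only on the indices. In particular $(I-i,J,i,j)$ is a step for all $i\in I$ and $j\in K$.

Proof: The vectors supported in $I$ and orthogonal to the columns outside $K$ form a space of dimension one. Otherwise some combination would give a pair with smaller support. So the submatrix with rows $I$ and columns outside $K$ has rank $|I|-1$. Let $J$ index a basis of its columns. Then $y$ is proportional to the vector of cofactors of a column appended to $X_{IJ}$, which gives (12). □

<u>Theorem 4</u>: The following statements are equivalent.

a: $\mathcal Z$ is bounded.

b: $X$ is $\rho$-regular for $\rho=1,\dots,r$.

c: The closed convex hull of $\mathcal Z$ is the convex hull of the updates (3).

Proof: Clearly (c) implies (a), and (a) implies (b) by theorem 1. Assume (b). By lemma 2 each update is a limit of components. We must show that each component $Z=\omega A^{-1}uv'B^{-1}$ is a convex combination of updates.

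Put $x=Bv$ and $y=Au$. Then $Xx=\omega A^{-1}u$ and $X'y=\omega B^{-1}v$. Hence $Z=Xxy'X/(y'Xx)$, and

$$y_i(Xx)_i\ge0,\qquad x_j(X'y)_j\ge0\qquad\text{for all }i,j.\tag{13}$$

Write $(y,X'y)$ as a sum of conforming elementary pairs. Each of them satisfies (13) with the same $x$. By linearity in $y$ it is enough to prove the following claim. If an elementary pair satisfies (13), then $Xxy'X$ is a non-negative combination of updates, with coefficients that sum to $t=y'Xx$.

Take $I,J,K$ from lemma 3. If $K$ is empty, both $Xxy'X$ and $t$ vanish. Otherwise (12) shows that the rows $I$ are independent, and that $d(I,J+l)=0$ for $l\notin J\cup K$. The columns $J$ are independent. By regularity, every column of $X$ outside $K$ is therefore a combination of the columns $J$.

For $i\in I$ and $j\in K$ let $x^{ij}$ be the vector supported in $J+j$ whose $j$th coordinate is $1/(X'y)_j$, and for which $Xx^{ij}$ vanishes on $I-i$. Then $y'Xx^{ij}=1$, so $(Xx^{ij})_i=1/y_i$. The residual $R=X-Y_{I-i,J}$ has

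$$R_{\cdot j}=(X'y)_j\,Xx^{ij},\qquad R_{i\cdot}=y'X/y_i,\qquad R_{ij}=(X'y)_j/y_i.$$

By (3) the update of the step $(I-i,J,i,j)$ is $T_{ij}=Xx^{ij}y'X$.

Define $\lambda_{ij}=y_i(Xx)_i\,x_j(X'y)_j/t$, with $\lambda_{ij}=0$ if $t=0$. By (13) these numbers are non-negative. They have row sums $y_i(Xx)_i$, column sums $x_j(X'y)_j$, and total $t$. Put $z=x-\sum\lambda_{ij}x^{ij}$. The column sums show that $z$ vanishes on $K$, so $Xz$ is a combination of the columns $J$. The row sums show that $Xz$ vanishes on $I$. Since $X_{IJ}$ has full column rank, $Xz=0$. Thus $Xxy'X=\sum\lambda_{ij}T_{ij}$, as claimed. □

## 4: Sensitivity of the minimum loss

We now compare $X$ with a second matrix $\tilde X$ of the same size, and we allow zero weights. The minimum of (1) is a symmetric gauge function of the singular values $\omega_s(AXB)$ with $s>\rho$, also when the weights are singular (De Leeuw, 1984, theorem 1). Gauge functions are homogeneous and monotone. Bounds on the ratios of singular values therefore carry over to the minimum loss.

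<u>Theorem 5</u>: Suppose each minor of $\tilde X$ has the same sign (positive, negative or zero) as the corresponding minor of $X$. Let $\alpha$ and $\beta$ be the smallest and the largest ratio $\tilde\pi/\pi$ of corresponding pivots, over all steps. For all non-negative diagonal $A$ and $B$, and all $s$,

$$\alpha\,\omega_s(AXB)\le\omega_s(A\tilde XB)\le\beta\,\omega_s(AXB).\tag{14}$$

Both constants in (14) are best possible for every such pair of matrices. The minimum of (1) satisfies the same inequalities, for every $\rho$ and every orthogonally invariant norm.

Proof: By lemma 2 each ratio $\tilde\pi/\pi$ is a limit of ratios of singular values, so the constants cannot be improved. By symmetry we need only prove the upper bound, and by continuity we may take positive weights. Such weights change neither the signs of the minors nor the ratios of the pivots. We may therefore assume that all weights are one. Both matrices have rank $r$, so we may also assume $s\le r$.

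We first prove an inequality for elementary pairs. Suppose $(y,X'y)$ is elementary, and $x$ satisfies $y_i(\tilde Xx)_i\ge0$ for all $i$. Then

$$y'\tilde Xx\le\beta\sum_j|x_j|\,|(X'y)_j|.\tag{15}$$

To see this, take $I,J,K,c$ from lemma 3. Define $\tilde y$, supported in $I$, by the first formula in (12) with the minors $\tilde d$ of $\tilde X$. The hypothesis on signs shows that $\tilde X'\tilde y$ vanishes outside $K$. For $i\in I$ and $j\in K$ we have $\tilde y_i=g_iy_i$ and $(\tilde X'\tilde y)_j=h_j(X'y)_j$, where

$$g_i=\frac{\tilde d(I-i,J)}{d(I-i,J)}>0,\qquad h_j=\frac{\tilde d(I,J+j)}{d(I,J+j)}>0.$$

Each $h_j/g_i$ is a ratio of pivots. With $g=\min g_i$ we thus have $h_j\le\beta g$, and

$$g\,y'\tilde Xx\le\tilde y'\tilde Xx=\sum_{j\in K}h_jx_j(X'y)_j\le\beta g\sum_j|x_j|\,|(X'y)_j|.$$

This proves (15).

Now choose a unit vector $y$ in the span of the first $s$ left singular vectors of $\tilde X$, orthogonal to the first $s-1$ left singular vectors of $X$. Then $\|X'y\|_2\le\omega_s(X)$, and $y=\tilde Xx$ for some $x$ with $\|x\|_2\le1/\omega_s(\tilde X)$. Write $(y,X'y)$ as a sum of conforming elementary pairs. Because $\tilde Xx=y$, each summand satisfies the hypothesis of (15). Because the summands conform, the absolute values in (15) add without cancellation. Summation gives

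$$1=y'\tilde Xx\le\beta\sum_j|x_j|\,|(X'y)_j|\le\beta\,\omega_s(X)/\omega_s(\tilde X).\qquad\square$$

The hypothesis on signs cannot be omitted. For

$$X=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\tilde X=\begin{pmatrix}1&1\\1&1/2\end{pmatrix}$$

we have $\beta=1$, but $\omega_1(\tilde X)\ge7/4>\sqrt2=\omega_1(X)$.

Theorem 5 shows that if every minor changes by a relative amount at most $\eta<1$, then every singular value changes by a factor between $(1-\eta)/(1+\eta)$ and $(1+\eta)/(1-\eta)$. This holds for real matrices of any size. For totally non-negative matrices such a bound follows from Perron's theorem applied to the compounds, as in Koev (2005).

In a bidiagonal or acyclic matrix each non-zero minor is, up to sign, a single product of elements. If the non-zero elements are multiplied by positive factors $\theta_{ij}$, it follows that $\beta\le\prod\max(\theta_{ij},1/\theta_{ij})$. This recovers the bounds of Demmel and Kahan (1990) and Demmel and Gragg (1993).

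We also obtain the exact relative condition number under the worst two-sided diagonal scaling.

<u>Theorem 6</u>: Suppose no minor of $X$ vanishes. Then

$$\lim_{\eta\downarrow0}\ \frac1\eta\,\sup\left|\frac{\omega_s(A(X+E)B)}{\omega_s(AXB)}-1\right|=\max\frac{\|W_{j\cdot}\|_2\,\|W_{\cdot i}\|_2}{|W_{ji}|}.\tag{16}$$

The supremum is over all $E$ with spectral norm at most $\eta$, all positive diagonal $A$ and $B$, and all $s\le r$. The maximum is over the inverses $W$ of all square submatrices of $X$, and over all positions $(j,i)$ in $W$.

Proof: For small $\eta$ the minors of $X+E$ keep their signs. By theorem 5 the supremum over $A$, $B$ and $s$ equals the maximum of $|\tilde\pi/\pi-1|$ over the finitely many steps. With $W=X_{IJ}^{-1}$, the pivot of the step $(I-i,J-j,i,j)$ is $1/|W_{ji}|$. Hence

$$\tilde\pi/\pi-1=W_{j\cdot}E_{IJ}W_{\cdot i}/W_{ji}+O(\eta^2).$$

Maximizing over $E$ gives (16). □

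Two points remain unsettled. Theorem 2 shows that $\sqrt r$ is asymptotically the best constant in (9) when $\rho$ is fixed and $r-\rho+1$ runs through the powers of four. We do not know the best constant for every pair $(r,\rho)$. And the converse in theorem 3 is proved only for non-singular square matrices. For other matrices we have no characterization of the cases in which convex coefficients suffice.
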